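# Pairs or Subspaces: A Conditional Lower Bound for Motif Mining in Multidimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A motif spanning $d$ of the $D$ dimensions of a time series of length $n$ can be found by comparing all pairs of subsequences. It can also be approximated by running a subquadratic similarity search in each of the $\binom Dd$ subspaces.

We show that one of these two costs must essentially be paid, assuming the Orthogonal Vectors (OV) hypothesis in logarithmic dimension. For every $\varepsilon>0$ there is $\alpha>0$ such that, for every sufficiently large constant $d$, no algorithm runs in time $O(n^{2-\varepsilon}D^{\alpha d})$. This holds for every approximation factor, even when the motif is an exact repetition and every unrelated pair is similar in fewer than $d$ dimensions. For motifs with $k$ occurrences, the same holds with $n^{k-\varepsilon}$ under the corresponding $k$-OV hypothesis.

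The main difficulty is that motif mining compares a series with itself. We overcome it by constructing panchromatic set systems with a polynomial gap. Under the same hypotheses, they give polynomial-factor inapproximability for monochromatic maximum inner product and $k$-set intersection. They also show, unconditionally, that overlap self-joins and joins between separate families have the same time exponent, taken over all constant thresholds and up to factors polynomial in the universe size.

## 1 Introduction

When many sensors record one process, a recurring event often appears in only a few of them. A *$d$-dimensional motif* captures this situation. It is the pair of subsequences that are closest on the best $d$ of the $D$ dimensions, where those dimensions are not known in advance.

There are two direct ways to look for it.

- The multidimensional matrix profile [2] tries all **pairs**, in time $\tilde O(n^2D)$.
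- One can instead try all **subspaces** and use Locality Sensitive Hashing (LSH) [5] in each. This gives a $c$-approximation in time about $\binom Dd n^{1+1/c}$.

The algorithm MOMENTI of Ceccarello, Monaco and Silvestri [1] aims to avoid both enumerations. It hashes each dimension separately and examines the pairs that collide in at least $d$ dimensions. Its stated cost is about $n^{1+1/c}$ distance computations, where the *contrast* $c$ measures how far the motif stands out from the other pairs. This raises a basic question:

> If a motif spans a constant number of dimensions and stands out clearly, can it be found in truly subquadratic time without paying for the number of subspaces?

We give a negative answer under the OV hypothesis.

For a join between *two* series, such a lower bound is easy. Cut each vector of an OV instance into $d$ blocks, and create one dimension for each possible value of each block. A left vector marks its own values, and a right vector marks all values orthogonal to its blocks. The two share $d$ marks exactly when they are orthogonal.

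Within a *single* series this fails, because two right vectors usually share far more than $d$ marks. The known remedy [13, 14] multiplies the instance by a set system in which sets from opposite sides can intersect $G$ times more than sets from the same side. This route leads to a threshold $d$ of order at least $\log n/\log G$. A constant $d$ therefore calls for $G=n^{\Omega(1)}$, whereas the known constructions have $G=n^{o(1)}$.

Our contributions are as follows.

- **A set system with polynomial gap** (Theorem 5.2). The construction is unconditional. It works for any fixed number of sides, over a universe whose size is an arbitrarily small power of $n$.
- **The lower bound for motifs** (Theorem 5.7 and Corollary 5.8). Under the logarithmic-dimension OV hypothesis, time $n^{2-\varepsilon}$ requires a factor $D^{\Omega_\varepsilon(d)}$ for every large constant $d$, even at infinite contrast. Subspace enumeration is thus optimal up to the constant in its exponent. The bound extends to $k$ occurrences under $k$-OV.
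- **Polynomial inapproximability of self-joins** (Theorem 5.4 and Corollary 5.5). Under the same hypotheses and for every large constant $d$, time $n^{k-\varepsilon}$ does not suffice to tell whether some $k$ of $n$ sets share $n^{1/d}$ elements or every $k$ share fewer than $d$.
- **An unconditional equivalence** (Theorem 6.3). Over all constant thresholds, and up to factors polynomial in the universe size, the overlap self-join has the same exponent as the join of $k$ separate families.

**Organization.** Section 2 discusses earlier work, and Section 3 gives definitions and tools. Section 4 describes the reduction, which Section 5 analyzes. Section 6 proves the equivalence.

## 2 Related Work

**Multidimensional motifs.** Minnen et al. [3] search for subdimensional motifs by random projection. Yeh, Kavantzas and Keogh [2] give the exact quadratic algorithm. Schäfer and Leser [4] study motifs with several occurrences in a common subspace.

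The analysis of MOMENTI [1] counts distance computations, but not the collisions enumerated in individual dimensions. It also sums, over all pairs, a quantity that its first lemma establishes as a *lower* bound on the probability of examining a pair. An upper bound must account for every set of $d$ dimensions in which the pair could collide. Under the OV hypothesis, our result shows that neither a different analysis nor a different algorithm can remove this dependence from a subquadratic worst-case running time.

**Similarity joins.** Har-Peled and Mahabadi [6] give bicriteria algorithms for near neighbor search when the worst coordinates are ignored. Deng, Tao and Li [7] find sets sharing $d$ elements, for constant $d$, with exponent $2-1/d$ in the total input size when the output is small. Under the OV hypothesis, Theorem 5.4 shows that the exponent must tend to $2$, even for a self-join with at most one output pair.

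**Lower bounds for separate families.** Ahle et al. [8] proved hardness for inner product joins. Abboud, Rubinstein and Williams [9] introduced distributed PCPs, which Rubinstein [10] made more efficient using algebraic geometry codes. Chen [11] obtained polynomial gaps for bichromatic maximum inner product. Karthik, Laekhanukit and Manurangsi [12] extended the protocols to $k$ parties. Our encoding of vectors as sets comes from this line of work.

**Lower bounds for one family.** Karthik and Manurangsi [13] introduced dense code-based gadgets that turn a join into a self-join. They ruled out factors $2^{(\log n)^{1-o(1)}}$ for maximum inner product in time $n^{2-\varepsilon}$. Bukh, Karthik and Narayanan [14] constructed the $k$-sided analogue, called *panchromatic graphs*. They ruled out constant factors for $k$-set intersection in time $n^{k-\varepsilon}$, assuming the Strong Exponential Time Hypothesis (SETH). Lin [15] obtained a polynomial gap for large $k$, but with time exponent $\Omega(\sqrt k)$. To our knowledge, a polynomial gap with the full exponent $k$ was not known for any $k\ge2$.

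Our set system follows the design of [14]. Each color has a polynomial of high degree, each set perturbs it by a polynomial of low degree, and Bézout's inequality bounds the intersections. The new step is to use *additive* polynomials, which attain the Bézout bound far more often. Univariate additive polynomials underlie Gabidulin codes [16], and the abundance of completely split ones was used in list decoding by Ben-Sasson, Kopparty and Radhakrishnan [17].

## 3 Preliminaries

| Symbol | Meaning |
|---|---|
| $n$ | length of a series, or number of sets |
| $D$ | number of dimensions, or universe size |
| $d$ | motif dimensionality, or overlap threshold |
| $w$ | subsequence length |
| $k$ | number of occurrences ($k=2$ for a motif pair) |
| $N$ | number of vectors or sets of each color |

We consider only the top motif, so $k$ counts occurrences throughout. Algorithms are randomized with error at most $1/3$. Hidden constants may depend on all fixed parameters, including $d$. The notation $\tilde O$ hides polylogarithmic factors, and $\log$ has base 2.

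### 3.1 Time Series and Motifs

For $\mathbf T\in\mathbb R^{n\times D}$, let $\mathbf T_a^f$ be the length-$w$ subsequence of dimension $f$ starting at position $a$. The z-normalized Euclidean distance of two subsequences with Pearson correlation $\rho$ is $\operatorname{dist}=\sqrt{2w(1-\rho)}$.

**Definition 3.1.** A tuple of positions $(a_1,\dots,a_k)$ is *admissible* if its entries differ pairwise by more than $w/2$. Its $d$-dimensional distance is
$$\operatorname{dist}_d(a_1,\dots,a_k)=\min_{F\subseteq[D],\,|F|=d}\ \max_{i,j}\ \sum_{f\in F}\operatorname{dist}(\mathbf T^f_{a_i},\mathbf T^f_{a_j}).$$
A *$d$-dimensional motif* is an admissible tuple minimizing this distance.

For $k=2$ this is the definition in [1]. The *contrast* of [1] is the largest selected per-dimension distance of the $n$-th closest pair, divided by that of the closest pair.

**Definition 3.2.** A tuple *matches* in dimension $f$ if all its pairwise distances in $f$ are below $\sqrt w$. Equivalently, all its pairwise correlations in $f$ exceed $1/2$.

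A tuple that matches in fewer than $d$ dimensions has $\operatorname{dist}_d\ge\sqrt w$.

### 3.2 Overlap and Orthogonal Vectors

**Definition 3.3.** In $\mathrm{Overlap}_k(d)$ we are given $n$ indexed subsets of a universe of size $D$. We must decide whether $k$ of them, with distinct indices, share at least $d$ elements. In the *colored* version each index has one of $k$ colors, and the chosen indices must form a *transversal*, meaning one index of each color.

In $k$-OV we are given lists $V_1,\dots,V_k$ of $N$ vectors in $\{0,1\}^m$. We must decide whether some transversal is *orthogonal*, meaning that no coordinate equals 1 in all $k$ vectors.

**Hypothesis 3.4 ($k$-OV in logarithmic dimension).** For every $\varepsilon>0$ there is $C$ such that no randomized algorithm solves $k$-OV with $m=\lceil C\log N\rceil$ in time $O(N^{k-\varepsilon})$.

The case $k=2$ is the OV hypothesis. It was traditionally supported by SETH [18], which has recently been reported false (see [19]). To our knowledge, Hypothesis 3.4 has not been refuted. We do not use SETH, and Section 6 uses no hypothesis at all.

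We need the following protocol.

**Fact 3.5 ([12, Section 6], extending [10]).** For every $k\ge2$ and $\delta>0$ there is a constant $\ell$ for which the following protocol exists.

- Each of $k$ players holds a vector in $\{0,1\}^m$. A referee receives at most $\delta m$ bits of advice.
- Everyone sees $O(\log m)$ shared random bits.
- Each player sends $\ell$ bits, determined by its vector and the random bits. The referee then accepts or rejects.

If the vectors are orthogonal, some advice makes the referee always accept. Otherwise, every advice leads to acceptance with probability at most $1/2$. All parties run in time $\operatorname{poly}(m)$.

### 3.3 Additive Polynomials

Let $\mathbb F$ be a finite field of characteristic 2 with a subfield $\mathbb F_b$. In $r$ variables, define
$$\mathcal A_L=\Big\{\sum_{j=1}^r\sum_{l=0}^{L-1}c_{jl}\,x_j^{\,b^l}\ :\ c_{jl}\in\mathbb F\Big\}.$$
We call these polynomials *additive*. Each has degree at most $b^{L-1}$ and defines an $\mathbb F_b$-linear map, over $\mathbb F$ and over its algebraic closure $\overline{\mathbb F}$.

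**Fact 3.6 (Bézout's inequality, see [20]).** If $r$ polynomials in $r$ variables have a finite nonempty set of common zeros in $\overline{\mathbb F}^{\,r}$, its size is at most the product of their degrees.

## 4 The Reduction

The reduction turns a $k$-OV instance into a family of sets, and then writes that family as a time series. It is governed by integer constants $\mu,K\ge1$. Increasing $\mu$ raises the success probability, and increasing $K$ shrinks the universe.

Let $p$ be the least power of two with $p^{\mu K^2}\ge N$, and put
$$G=p^K,\qquad q=G^{(k+2)\mu},\qquad h=G^{2k},\qquad \Omega=\mathbb F_q^{\,k}.$$
Then
$$G=\Theta\big(N^{1/(\mu K)}\big),\qquad q^K\ge N^{k+2},\qquad G\,|\Omega|\le G^{(k+1)^2\mu}=O\big(N^{(k+1)^2/K}\big).\tag{1}$$
We always take $N$ sufficiently large in terms of the constants.

**Separating the colors.** Use additive polynomials with $(\mathbb F,b,r)=(\mathbb F_q,p,k)$. For each color $i$, draw $C_i$ uniformly from $\mathcal A_{2K}$. For each of the $N$ indices $v$ of color $i$, draw $R_v$ uniformly from $\mathcal A_K$. All draws are independent. Define
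$$Z_v=\{x\in\Omega:\ x_i^{\,p^{2K}}+C_i(x)+R_v(x)=0\}.\tag{2}$$

**Example 4.1.** The idea is visible in one variable. Two perturbations of the same polynomial differ by a polynomial of low degree, so their graphs meet in fewer than $G$ points. If instead their difference has degree $G^2$, the graphs can meet in $G^2$ points, provided that the difference splits into distinct linear factors over $\mathbb F_q$.

An unrestricted random polynomial of degree $G^2$ does this with probability about $1/(G^2)!$, which is far too small when $G$ is polynomial in $N$. The roots of an additive polynomial form a vector space, here of dimension $2K$, so it suffices that a basis lies in $\mathbb F_q$. The probability rises to about $p^{-4K^2}$, which is $N^{-O(1/\mu)}$.

**Encoding the vectors.** Take the protocol of Fact 3.5 and set $A=k\ell+2$. Let $g$ be the largest power of four with $g^A\le G$. Choose an advice string uniformly at random. Sample $g^2$ independent *rows*, each consisting of the random bits for $\log g$ independent runs of the protocol.

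Let $U$ consist of all pairs formed by a row and a list of messages for all players in all runs of that row. Thus $|U|=g^2g^{k\ell}\le G$. For $v\in V_i$, let $P_v\subseteq U$ contain the pairs for which:

- the referee accepts every run, and
- the listed messages of player $i$ are those it sends on input $v$.

For a transversal $(v_1,\dots,v_k)$, the number $|\bigcap_iP_{v_i}|$ is the number of rows in which all runs on these inputs are accepted.

**Combining and thinning.** We take Cartesian products of the two systems and keep a small random part of the universe. An initial isolation step, in the style of Valiant and Vazirani [21], makes the solution unique.

> **Algorithm 1: one trial of the reduction**
>
> 1. For each color $i$, choose $j_i$ uniformly from $\{0,\dots,\lceil\log N\rceil+1\}$. Keep each vector of $V_i$ independently with probability $2^{-j_i}$.
> 2. Sample the sets $P_v\subseteq U$.
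> 3. Sample the sets $Z_v\subseteq\Omega$.
> 4. Form $X$ by including each element of $U\times\Omega$ independently with probability $g^{-3/2}/h$.
> 5. Output $S_v=(P_v\times Z_v)\cap X$ for each kept vector, and $S_v=\emptyset$ for each other vector. Discard the colors.

**Writing the time series.** Given sets $S_1,\dots,S_{n_0}\subseteq[D]$, let $w=\lceil2000\ln(n_0D)\rceil$. The series consists of $n_0$ *slots* of length $w$, each followed by a separator of length $w$.

For each dimension $f$, draw a uniformly random pattern in $\{-1,1\}^w$. Write it in slot $i$ of dimension $f$ whenever $f\in S_i$. Fill all remaining entries with independent random signs.

## 5 Analysis

### 5.1 The Set System

**Lemma 5.1.** Let $R_1,\dots,R_r$ be independent and uniform in $\mathcal A_L$, in $r$ variables, and put $s=rL$.

(a) For any fixed additive polynomials $Q_1,\dots,Q_r$, the system $Q_i+R_i=0$, $i\in[r]$, has finitely many solutions over $\overline{\mathbb F}$ with probability at least $1-r|\mathbb F|^{-L}$.

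(b) The system $x_i^{\,b^L}+R_i=0$, $i\in[r]$, always has at most $b^s$ solutions. If $|\mathbb F|\ge2s\,b^{L-1}$, it has exactly $b^s$ solutions in $\mathbb F^r$ with probability at least $\frac12b^{-s^2}$.

*Proof.* (a) Let $E_i$ be the solution set of the first $i$ equations over $\overline{\mathbb F}$. It is a closed subgroup of $\overline{\mathbb F}^{\,r}$. Its identity component $E_i^0$ is irreducible and has the same dimension as $E_i$.

Condition on $R_1,\dots,R_i$, and suppose $\dim E_i>0$. Some coordinate $x_j$ then takes infinitely many values on $E_i^0$. Fix all coefficients of $R_{i+1}$ except the $L$ coefficients of powers of $x_j$.

At most one choice of these $L$ coefficients makes $Q_{i+1}+R_{i+1}$ vanish on $E_i^0$. Indeed, the difference of two such choices would be a nonzero polynomial in $x_j$ with infinitely many roots. For every other choice, $E_{i+1}^0$ is a proper closed subset of $E_i^0$, so the dimension drops.

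Each step therefore fails with probability at most $|\mathbb F|^{-L}$. If no step fails, then $\dim E_r=0$.

(b) Since $\deg R_i<b^L$, the equations reduce every polynomial to a combination of monomials with all exponents below $b^L$. The quotient ring thus has dimension at most $b^s$, which bounds the number of solutions.

Define the $\mathbb F_b$-linear map
$$\phi:\mathbb F^r\to\mathbb F^s,\qquad \phi(x)=\big(x_j^{\,b^l}\big)_{j\in[r],\,0\le l<L}.$$
Call $(u_1,\dots,u_s)\in(\mathbb F^r)^s$ *good* if $\phi(u_1),\dots,\phi(u_s)$ are linearly independent over $\mathbb F$.

At least half of all tuples are good. To see this, choose the points uniformly, one at a time. At each step some nonzero linear functional vanishes on the earlier images. Its composition with $\phi$ is a nonzero polynomial of degree at most $b^{L-1}$. By the Schwartz–Zippel lemma, the next image lies in the span of the earlier ones with probability at most $b^{L-1}/|\mathbb F|\le1/(2s)$.

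Fix a good tuple. For each $i$, exactly one of the $|\mathbb F|^s$ choices of $R_i$ makes all its points satisfy equation $i$. So the tuple consists of solutions with probability $|\mathbb F|^{-rs}$. There are $|\mathbb F|^{rs}$ tuples in total, so the expected number of good tuples of solutions is at least $1/2$.

This number never exceeds $(b^s)^s$, so it is positive with probability at least $\frac12b^{-s^2}$. The points of a good tuple are independent over $\mathbb F_b$, and the solutions form an $\mathbb F_b$-space. In that event there are exactly $b^s$ solutions in $\mathbb F^r$. ∎

**Theorem 5.2.** Fix $k\ge2$ and $\mu,K\ge1$. The sets $Z_v$ of (2) are $\mathbb F_p$-subspaces of $\Omega$ and can be listed in time $\tilde O(N|\Omega|)$. They have the following properties.

1. Every transversal has at most $h$ common elements.
2. Each fixed transversal has exactly $h$ common elements with probability $\Omega(N^{-4k^2/\mu})$.
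3. With probability $1-O(N^{-2})$, every set of $k$ distinct indices that repeats a color has at most $h/G$ common elements.

*Proof.* The equations are $\mathbb F_p$-linear. We list the sets by evaluating the equations at every point of $\Omega$.

For a transversal $(v_1,\dots,v_k)$, the polynomials $C_i+R_{v_i}$ are independent and uniform in $\mathcal A_{2K}$. Apply Lemma 5.1(b) with $L=2K$ and $s=2kK$. Its field-size condition holds for large $N$ because $q\ge p^{4K}$. Since $p^s=h$, we obtain property 1. We also obtain property 2, with probability at least
$$\tfrac12p^{-4k^2K^2}=\Omega(N^{-4k^2/\mu}).$$

Now take $k$ distinct indices, two of which, $v$ and $v'$, have the same color. Condition on $C_1,\dots,C_k$. By Lemma 5.1(a) and (1), their system has finitely many solutions over $\overline{\mathbb F}_q$, except with probability $kN^{-k-2}$.

Replace the equation of $v'$ by its difference with the equation of $v$. This preserves the solutions, and the new equation $R_{v'}-R_v=0$ has degree below $G$. The other $k-1$ equations have degree $G^2$. Bézout's inequality gives at most $G^{2k-1}=h/G$ solutions. A union bound over at most $(kN)^k$ index sets proves property 3. ∎

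### 5.2 Correctness and Hardness of Overlap

**Lemma 5.3.** Suppose $d\ge3(k+2)A\mu K$, and suppose the protocol has $O(N^\eta)$ advice strings, where $\eta\ge4k^2/\mu$. One trial of Algorithm 1 has the following properties.

(a) With probability $1-O(N^{-2})$, any $k$ output sets with at least $d$ common elements come from an orthogonal transversal of kept vectors.

(b) If the input has an orthogonal transversal, then with probability $\Omega(N^{-2\eta}/\log^kN)$ exactly one orthogonal transversal is kept, and its sets share at least $g^{1/3}$ elements.

*Proof.* (a) A nonorthogonal transversal is accepted in a row with probability at most $1/g$. By the Chernoff bound, it is accepted in more than $2g$ rows with probability at most $e^{-g/3}$. Since $g=\Theta(N^{1/(A\mu K)})$, we can exclude this for all such transversals at a cost of $O(N^{-2})$ in probability. We also assume property 3 of Theorem 5.2.

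The size of an intersection of Cartesian products is the product of the two intersection sizes. Before thinning, a nonorthogonal transversal therefore has at most $2gh$ common elements. An index set that repeats a color has at most $|U|h/G\le h$.

In either case, the probability that $d$ common elements survive thinning is at most
$$\binom{2gh}{d}\Big(\frac{g^{-3/2}}h\Big)^d\le(2g^{-1/2})^d\le g^{-d/3}=O(N^{-k-2}).$$
A union bound completes the proof, since discarded vectors receive empty sets.

(b) For any fixed nonempty subset of a list, step 1 keeps exactly one of its elements with probability $\Omega(1/\log N)$. Indeed, some choice of $j_i$ makes the expected number kept lie in $(1/4,1/2]$, and exactly one is then kept with probability at least $1/8$.

Apply this to the vectors of $V_1$ that occur in an orthogonal transversal. Next apply it to the vectors of $V_2$ that occur in one together with the survivor from $V_1$, and continue through $V_k$. Exactly one orthogonal transversal survives with probability $\Omega(\log^{-k}N)$.

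Condition on that transversal. With probability $\Omega(N^{-\eta})$, the advice makes all $g^2$ rows accept it. Independently, its sets $Z_v$ share $h$ elements with probability $\Omega(N^{-\eta})$. The number of common elements after thinning is then binomial with mean $g^{1/2}$. It is at least $g^{1/3}$ with probability $1-o(1)$. ∎

**Theorem 5.4.** Fix $k\ge2$ and assume Hypothesis 3.4. For every $\varepsilon>0$ there is $B$ such that the following holds for every integer $d\ge2B$. No $O(n^{k-\varepsilon})$-time algorithm, given $n$ subsets of a universe of size $D\le n^{B/d}$, distinguishes between these cases:

- **Yes:** exactly one choice of $k$ sets has at least $d$ common elements, and it has at least $n^{1/d}$.
- **No:** every $k$ sets have fewer than $d$ common elements.

*Proof.* We may assume $\varepsilon\le1/4$. Let $C$ be the constant of Hypothesis 3.4 for $\varepsilon/3$. Put $\eta=\varepsilon/4$ and $\mu=\lceil4k^2/\eta\rceil$. Apply Fact 3.5 with $\delta=\eta/C$. This fixes $A$ and gives $O(N^\eta)$ advice strings. Define
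$$d_0=3(k+2)A\mu,\qquad B=3(k+1)^2d_0 .$$
None of these constants depends on $d$.

Given $d\ge2B$, set $K=\lfloor d/d_0\rfloor$, so that $d/(2d_0)\le K\le d/d_0$. Algorithm 1 outputs $n=kN$ sets. By (1), their universe has size
$$D\le G|\Omega|=O\big(N^{2(k+1)^2d_0/d}\big),$$
which for large $N$ is at most $n^{B/d}\le\sqrt n$. A trial thus takes time $\tilde O(N^{3/2})$. Moreover, for large $N$,
$$g^{1/3}=\Omega\big(N^{1/(3A\mu K)}\big)=\Omega\big(N^{(k+2)/d}\big)\ge n^{1/d}.$$

Suppose a distinguishing algorithm exists. Amplify its error to $N^{-2}$, and stop it at its time bound on inputs outside the promise. Run it on $\lceil N^{2\eta}\log^{k+1}N\rceil$ independent trials, and accept if it accepts any of them.

If there is no orthogonal transversal, Lemma 5.3(a) shows that all trials are No instances with probability $1-o(1)$. Otherwise, parts (a) and (b) show that each trial is a Yes instance with probability $\Omega(N^{-2\eta}/\log^kN)$. Some trial is then a Yes instance with probability $1-o(1)$.

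This solves $k$-OV in time $\tilde O(N^{k-\varepsilon+2\eta})=O(N^{k-\varepsilon/3})$, contradicting the choice of $C$. ∎

**Corollary 5.5.** Fix $k\ge2$ and assume Hypothesis 3.4. For every $\varepsilon>0$ there is $\beta>0$ with the following property. For arbitrarily small constants $\gamma>0$, no $O(n^{k-\varepsilon})$-time algorithm approximates the largest $k$-wise intersection among $n$ subsets of a universe of size $D=\lfloor n^\gamma\rfloor$ within a factor $D^\beta$.

*Proof.* Take $\gamma=B/d$ and $\beta=1/(2B)$, and pad the universe with unused elements. The gap $n^{1/d}/d$ of Theorem 5.4 exceeds $D^\beta$ for large $n$. ∎

For $k=2$, this problem is monochromatic maximum inner product on $\{0,1\}$-vectors.

### 5.3 Hardness of Motif Mining

Each subsequence of the series built in Section 4 meets at most one slot, because the separators have length $w$.

**Lemma 5.6.** With probability $1-o(1)$ as $n_0\to\infty$, the following holds for all dimensions $f$ and all positions $a\ne b$. If $\operatorname{dist}(\mathbf T_a^f,\mathbf T_b^f)<\sqrt w$, then $a\equiv b\pmod{2w}$, and both subsequences meet slots whose sets contain $f$.

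*Proof.* The entries of one subsequence are independent signs. Its mean therefore exceeds $1/4$ in absolute value with probability at most $2e^{-w/32}$.

Take $a,b,f$ for which the conclusion fails. At each offset the two subsequences hold different underlying random signs, so their inner product has expectation zero. It depends on at most $2w$ independent signs. Each sign occurs at most once in each subsequence, so flipping it changes the inner product by at most 4. By McDiarmid's inequality, the inner product exceeds $w/4$ with probability at most $e^{-w/256}\le(n_0D)^{-7}$.

There are at most $D(2wn_0)^2$ triples $(a,b,f)$, so with probability $1-o(1)$ none of these deviations occurs. Every subsequence then has variance at least $15/16$. Every pair under consideration has correlation at most
$$\frac{1/4+1/16}{15/16}=\frac13,$$
so its distance is at least $\sqrt{4w/3}$. ∎

**Theorem 5.7.** Fix $k\ge2$ and assume Hypothesis 3.4. For every $\varepsilon>0$ there is $B$ such that the following holds for every integer $d\ge2B$. Consider $\pm1$-valued time series of length $n$, with $D\le n^{B/d}$ dimensions and $w=\Theta(\log n)$. No $O(n^{k-\varepsilon})$-time algorithm distinguishes between these cases:

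- **Yes:** some admissible $k$-tuple of subsequences is identical in at least $n^{1/(2d)}$ dimensions. Every admissible tuple that matches in at least $d$ dimensions is, up to order, a common shift of this tuple by less than $w$.
- **No:** no admissible $k$-tuple matches in $d$ or more dimensions.

*Proof.* Assume $\varepsilon\le1/4$, and take $B$ from Theorem 5.4 for $\varepsilon/2$. Write an instance of that theorem, with $n_0$ sets, as a time series. Its length is $n=2wn_0=\Theta(n_0\log n_0)$, and writing it takes time $\tilde O(n_0^{3/2})$. Assume the conclusion of Lemma 5.6.

Suppose an admissible tuple matches in dimension $f$. Its positions are distinct and congruent modulo $2w$, and each of its subsequences meets a slot. It is therefore a common shift, by less than $w$, of $k$ distinct slots. The sets of all these slots contain $f$.

Conversely, any $k$ slots form an admissible tuple that is identical in every dimension common to their sets. Since $n_0^{1/d}\ge n^{1/(2d)}$, Yes instances map to Yes instances and No instances map to No instances.

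A distinguishing algorithm would thus solve the problem of Theorem 5.4 in time $\tilde O(n_0^{k-\varepsilon})=O(n_0^{k-\varepsilon/2})$. ∎

**Corollary 5.8.** Fix $k\ge2$ and assume Hypothesis 3.4. For every $\varepsilon>0$ there is $\alpha>0$ such that, for every sufficiently large constant $d$, no algorithm approximates the $d$-dimensional motif with $k$ occurrences within any finite factor in time
$$O\big(n^{k-\varepsilon}\,D^{\alpha d}\operatorname{poly}(w)\big).$$
For $k=2$, this holds even if correctness and the time bound are required only on inputs of infinite contrast.

*Proof.* Take $B$ from Theorem 5.7 for $\varepsilon/3$, and let $\alpha=\varepsilon/(2B)$. On the instances of that theorem $D^{\alpha d}\le n^{\varepsilon/2}$, so the stated time is $O(n^{k-\varepsilon/3})$.

Run the algorithm for that long, and accept exactly when it returns an admissible tuple at distance zero. A No instance has no such tuple. In a Yes instance the optimum is zero, so any multiplicative approximation must return one.

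For $k=2$, a Yes instance has fewer than $2w$ admissible pairs at distance below $\sqrt w$. The closest pair has distance zero and the $n$-th closest has positive distance, so the contrast is infinite. ∎

The constant $\alpha$ must depend on $\varepsilon$. For $k=2$, the faster of the two methods in the introduction is bounded by any weighted geometric mean of their costs. For fixed $c>1$, this gives a $c$-approximation in time about $n^{2-\varepsilon}D^{1+O(\varepsilon d)}$.

## 6 Self-Joins and Joins Have the Same Exponent

Random thinning needed a large gap in the colored instance, which the protocol supplied. We now replace it by an algebraic filter that preserves a difference of a single element. The resulting reduction applies to every colored instance with a constant threshold.

**Definition 6.1.** Let $\theta_k$ be the infimum of all $\theta\ge1$ with the following property: there is a constant $a$ such that, for every fixed $d$, $\mathrm{Overlap}_k(d)$ can be solved in time $O(n^\theta D^a)$. Define $\theta_k^{\rm col}$ in the same way for the colored version.

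We keep the notation of Section 4 and put $s=2kK$, so that $h=p^s$.

**Lemma 6.2.** Fix $L\ge1$ and let $H=2^{Ls}$. One can sample $Y\subseteq\Omega$ in time $\tilde O(|\Omega|)$ so that every fixed $\mathbb F_p$-subspace $W\subseteq\Omega$ of dimension at most $s$ satisfies:

(a) $|Y\cap W|\le H$, except with probability at most $sp^{-L}$;

(b) if $\dim W=s$, then $|Y\cap W|=H$ with probability bounded below by a positive constant independent of $N$;

(c) $Y\cap W\ne\emptyset$ with probability at most $|W|/h$.

*Proof.* Identify $\Omega$ with $\mathbb F_p^M$, where $M=k(k+2)\mu K\ge s$. Use additive polynomials with $(\mathbb F,b,r)=(\mathbb F_p,2,M)$. Independently draw uniform $Q_1,\dots,Q_s\in\mathcal A_{L+1}$ and $c_1,\dots,c_s\in\mathbb F_p$. Set
$$Y=\{y:\ Q_i(y)=c_i\text{ for all }i\}.$$
Each point belongs to $Y$ with probability $p^{-s}=1/h$, which proves (c).

For (a) we may enlarge $W$, so assume from now on that $\dim W=s$. Choose a basis $e_1,\dots,e_s$ of $W$ and write $y=\sum_iz_ie_i$. Then
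$$y_j^{2^l}=\sum_ie_{ij}^{2^l}z_i^{2^l}.$$
The matrix $(e_{ij}^{2^l})$ has rank $s$ for each $l$, because squaring is an automorphism of $\mathbb F_p$. The restrictions of $Q_1,\dots,Q_s$ to $W$ are therefore independent uniform members of $\mathcal A_{L+1}$ in the variables $z_1,\dots,z_s$.

They define an $\mathbb F_2$-linear map $Q:\mathbb F_p^s\to\mathbb F_p^s$. The set $Y\cap W$ is either empty or a coset of its kernel. By Lemma 5.1(a) and Bézout's inequality, the kernel has at most $H$ elements, except with probability at most $sp^{-L}$. This proves (a).

The $s\times s$ matrix of coefficients of the terms $z_i^{2^L}$ is invertible with probability at least $1/4$. Multiplying the homogeneous system by its inverse gives the system of Lemma 5.1(b), with lower coefficients that are still independent and uniform. The field-size condition holds because $p\to\infty$.

Hence the kernel has exactly $H$ elements with probability at least $\frac18\,2^{-(Ls)^2}$. In that event $(c_1,\dots,c_s)$ lies in the image of $Q$ with probability $1/H$. This proves (b). ∎

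**Theorem 6.3.** For every $k\ge2$, $\theta_k=\theta_k^{\rm col}$.

*Proof.* A random coloring turns a fixed solution into a transversal with probability $k!/k^k$. Thus $\theta_k\le\theta_k^{\rm col}$.

For the converse, suppose that for every fixed threshold the uncolored problem takes time $O(n^\theta D^a)$, where $a\ge1$. Fix $\eta\in(0,1)$ and set
$$\mu=\lceil4k^2/\eta\rceil,\qquad K=\lceil a(k+1)^2/\eta\rceil,\qquad L=(k+3)\mu K^2 .$$

Take a colored instance with $N$ sets $P_v\subseteq U$ of each color, padding with empty sets if necessary. Let its constant threshold be $t$. By adding constantly many new elements to every set and raising $t$ accordingly, we may assume $t\ge2(k+2)\mu K$.

If $|U|>\sqrt G$, then $N\le|U|^{2\mu K}$. Exhaustive search then takes time polynomial in $|U|$, with degree independent of $t$. So assume $|U|\le\sqrt G$.

Sample the sets $Z_v$, and an independent filter $Y_u$ from Lemma 6.2 for every $u\in U$. Form the uncolored instance
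$$S_v=\{(u,y):\ u\in P_v,\ y\in Z_v\cap Y_u\},\qquad d=tH .$$
The threshold $d$ is a constant.

*Completeness.* Suppose a transversal shares $t$ elements of $U$. With probability $\Omega(N^{-\eta})$, its sets $Z_v$ intersect in a subspace of dimension $s$. By Lemma 6.2(b) and independence, with constant probability each of those $t$ elements then contributes $H$ common elements. This gives at least $d$ in total.

*Soundness.* Assume property 3 of Theorem 5.2. For any $k$ distinct indices, the intersection $W$ of their sets $Z_v$ then has dimension at most $s$. Since $p^L\ge N^{k+3}$, Lemma 6.2(a) gives $|Y_u\cap W|\le H$ for all $u$ and all index sets, except with probability $O(N^{-2})$.

A transversal with fewer than $t$ common elements in $U$ now has at most $(t-1)H<d$ common elements in the new instance.

For an index set that repeats a color, $|W|\le h/G$. By Lemma 6.2(c) and independence, the probability that at least $t$ filters meet $W$ is at most
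$$(|U|/G)^t\le G^{-t/2}\le N^{-k-2}.$$
After a union bound, all such index sets also have at most $(t-1)H$ common elements, except with probability $O(N^{-2})$.

*Running time.* It suffices to run $\lceil N^\eta\log N\rceil$ trials with the amplified uncolored algorithm. By (1), the new universe has size $O(N^{\eta/a})$, so the total time is $\tilde O(N^{\theta+2\eta})$. Hence $\theta_k^{\rm col}\le\theta+2\eta$. Letting $\eta\to0$ and $\theta\to\theta_k$ finishes the proof. ∎

By Lemma 5.6, any multiplicative approximation for motifs decides $\mathrm{Overlap}_k(d)$. Suppose motifs could be approximated in time $n^\theta\operatorname{poly}(D,w)$ for every constant $d$, with $\theta\ge1$ and the degree of the polynomial independent of $d$. Theorem 6.3 would then give $\theta_k^{\rm col}\le\theta$, with no complexity assumption.

## 7 Conclusions

Under the OV hypothesis in logarithmic dimension, truly subquadratic motif mining requires a factor $D^{\Omega(d)}$, however clearly the motif stands out. A guarantee that avoids this factor must use some property of the data beyond its contrast.

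The result concerns worst-case inputs in which $d$ is a large constant and $D$ is a small power of $n$. It does not conflict with the speedups measured in [1], and it gives no bound for a specific small value such as $d=2$. Determining the exact exponent for each fixed $d$ remains open.
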